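\documentclass[onecolumn,pra,aps]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{How far quantum discord can exceed the entropy of the unmeasured subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum discord is at most the entropy of the measured subsystem, but it can
exceed the entropy of the unmeasured one. The excess equals $E_F-I$, where
$E_F$ and $I$ are the entanglement of formation and the mutual information
between the unmeasured subsystem and the environment. We prove that
$E_F\le\big(2\ln d+O(\sqrt{\ln d})\big)I$ for every finite-dimensional
bipartite state whose smaller local dimension is $d$. The leading term is
optimal when the other dimension is unrestricted. A bound of the same order
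holds with $d$ replaced by the rank of the state. Hence the discord differs
from the entropy of the unmeasured subsystem by at most $O(\ln d)$ times the
defect in the corresponding Araki-Lieb inequality, where $d$ is the dimension
of either subsystem. We also show that the supremum of the discord with an
unmeasured subsystem of dimension $d$ is $2\ln d-\ln\ln d-1+o(1)$ nats.
Finally, when the measured subsystem is a qubit, we prove that there is no
excess and characterize the case of equality.
\end{abstract}

\maketitle

\section{Introduction}

Quantum discord $D(A|B)$ is the part of the correlation between $A$ and $B$
that is lost when $B$ is measured~\cite{OZ,HV,Modi}. Luo, Fu and Li conjectured
that it is bounded by both local entropies~\cite{LFL}. The bound
$D(A|B)\le S(B)$ is true, and Xi, Lu, Wang and Li found all the states that
attain it~\cite{Xi}. For the unmeasured subsystem they proved one implication:
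$D(A|B)=S(A)$ whenever the Araki-Lieb defect
\begin{equation}
\Delta:=S(AB)+S(A)-S(B)\label{eq:defect}
\end{equation}
vanishes. The bound $D(A|B)\le S(A)$ itself is false. Li and Luo gave
counterexamples with $\dim A\ge6$, and left open the possibility that it holds
in low dimensions~\cite{LL07,LL11}. It is known for separable
states~\cite{ZW}, for two-qubit states of rank two~\cite{Giorgi}, and when $A$
is not entangled with the environment~\cite{Liu}. What, then, is the correct
bound in terms of the unmeasured subsystem?

By the Koashi-Winter relation~\cite{KW}, this is the question of how large the
entanglement of formation $E_F$ of a state can be, given its mutual information
$I$. Hayden, Leung and Winter found states of local dimension $d$ with $E_F$
close to $\ln d$ and $I=O(\ln\ln d)$~\cite{HLW}. Upper bounds follow from the
continuity of $E_F$~\cite{Nielsen,Winter}, because a state with small $I$ is
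close to a product state. Carried out with the fidelity, this argument gives
$E_F\le I\ln(ed/I)$ for $I\le1$. The ratio allowed by that bound diverges as
$I\to0$, even for a qubit. To our knowledge, it was not known whether $E_F/I$
is bounded by any function of $d$.

In this paper we show that it is, and that the optimal function is
$(2+o(1))\ln d$. In particular, the implication of Ref.~\cite{Xi} is stable
with an error linear in $\Delta$. We also determine to leading order the
largest $E_F$ compatible with each value of $I$, and up to $o(1)$ the largest
discord compatible with a given dimension of $A$. The matching lower bounds
use a theorem of Belinschi, Collins and Nechita on random subspaces~\cite{BCN}.
When $B$ is a qubit and $A$ is arbitrary, we prove the conjecture of
Ref.~\cite{LFL} and show that the condition $\Delta=0$ is also necessary for
$D(A|B)=S(A)$.

Section~\ref{sec:review} fixes the notation. Section~\ref{sec:bound} contains
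the linear bound, its optimality, and the results for qubits. We conclude in
Sec.~\ref{sec:conclusion}.

\section{Review of quantum discord}\label{sec:review}

All Hilbert spaces are finite dimensional, and all logarithms are natural. We
write $S$ for the von Neumann entropy, $h$ for the binary entropy, and
$S(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$. The mutual information is
\begin{equation}
I(A:B)=S(A)+S(B)-S(AB)=S(\rho^{AB}\|\rho^A\otimes\rho^B).
\end{equation}
Suppose that a POVM on $B$ gives outcome $i$ with probability $p_i$ and leaves
$A$ in the state $\rho_i^A$. The classical correlation and the discord
are~\cite{OZ,HV}
\begin{equation}
J(A|B)=\max_{\rm POVM}\Big[S(A)-\sum_ip_iS(\rho_i^A)\Big],\qquad
D(A|B)=I(A:B)-J(A|B).
\end{equation}

The entanglement of formation $E_F(A:E)$ of a state $\rho^{AE}$ is the minimum
of $\sum_ip_iS(\Tr_E\psi_i\psi_i^\dagger)$ over the decompositions
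$\rho^{AE}=\sum_ip_i\psi_i\psi_i^\dagger$ into unit vectors. We extend it to
positive operators by $E_F(cX)=cE_F(X)$ for $c\ge0$. The extension is
continuous, convex and subadditive.

\section{The upper bound from the unmeasured subsystem}\label{sec:bound}

\subsection{Quantum discord and correlation with the environment}

Let $E$ purify $\rho^{AB}$. Then $S(E)=S(AB)$ and $S(AE)=S(B)$, so
\begin{equation}
\Delta=I(A:E),\qquad I(A:B)=2S(A)-\Delta.
\end{equation}
The Koashi-Winter relation $J(A|B)=S(A)-E_F(A:E)$~\cite{KW} now gives the known
identity
\begin{equation}
D(A|B)-S(A)=E_F(A:E)-I(A:E).\label{eq:KW}
\end{equation}
Note that $\rho^E$ has the rank of $\rho^{AB}$, and $\rho^{AE}$ has the rank of
$\rho^B$. Every state $\rho^{AE}$ arises in this way.

\subsection{A bound linear in the mutual information}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every integer $d\ge2$,
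\begin{equation}
E_F(A:E)\le\kappa\,I(A:E)\label{eq:main}
\end{equation}
holds in each of these cases:
\begin{enumerate}
\item[(i)] $\rho^A$ or $\rho^E$ has rank at most $d$, and
$\kappa=2\ln d+C\sqrt{\ln d}$;
\item[(ii)] $\rho^{AE}$ has rank at most $d$, and $\kappa=3\ln d+C\sqrt{\ln d}$.
\end{enumerate}
Consequently,
\begin{equation}
S(A)-\Delta\le D(A|B)\le S(A)+(\kappa-1)\Delta,\label{eq:discord}
\end{equation}
with $\kappa$ as in (i) if $\rho^A$ or $\rho^{AB}$ has rank at most $d$, and as
in (ii) if $\rho^B$ has rank at most $d$.
\end{theorem}

The idea is to write $\rho^{AE}=T\sigma T$ with $\sigma=\rho^A\otimes\rho^E$,
and to apply $T$ to a decomposition of $\sigma$ into product vectors. A vector
that acquires a squared relative error $\epsilon$ costs about
$\epsilon\ln(d/\epsilon)$, so the difficulty lies with very small $\epsilon$.
The part of the error that connects very different eigenvalues of $\sigma$
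appears in the mutual information with a matching logarithm. The remaining part
can be absorbed into a product vector by adding a little noise. A convexity
argument then removes the noise.

We prepare the proof with three lemmas. Restrict $A$ and $E$ to the supports of
their marginals, so that $\sigma>0$. Put $\rho=\rho^{AE}$ and
\begin{equation}
T=\sigma^{-1/2}(\sigma^{1/2}\rho\,\sigma^{1/2})^{1/2}\sigma^{-1/2},\qquad K=T-1.
\end{equation}
This is the operator of Fuchs and Caves~\cite{FC}. It satisfies $T\ge0$ and
$\rho=T\sigma T$. Let $Q$ be the spectral projector of $T$ for $[0,\frac12)$.
Let $K_{ab}$ be the entries of $K$ in any eigenbasis of $\sigma$, with
eigenvalues $p_a$.

\begin{lemma}\label{lem:info}
The mutual information $\Delta=S(\rho\|\sigma)$ satisfies
\begin{align}
\Delta&\ge\Tr\sigma K^2+\tfrac35\Tr\sigma K^2(1-Q),\label{eq:I1}\\
\Delta&\ge\tfrac12\sum_{a,b}|K_{ab}|^2(p_a-p_b)\ln(p_a/p_b),\label{eq:I2}\\
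\Delta&\ge-2\ln\Tr\sigma T.\label{eq:I3}
\end{align}
In particular, $\Tr\sigma K^2\le\Delta$ and $\Tr\sigma Q\le4\Delta$.
\end{lemma}

\begin{proof}
Measure in an eigenbasis of $T$. An outcome with eigenvalue $t$ is $t^2$ times
as likely under $\rho$ as under $\sigma$. Monotonicity of the relative entropy
gives $\Delta\ge\Tr\sigma T^2\ln T^2$, and Jensen's inequality gives
Eq.~(\ref{eq:I3}). Since $\Tr\sigma T^2=1$, we also have
$\Delta\ge\Tr\sigma f(T)$, where
\[
f(t)=t^2\ln t^2-t^2+1=(t-1)^2+2t(t\ln t-t+1).
\]
The elementary inequality $(2t+4)(t\ln t-t+1)\ge3(t-1)^2$, familiar from the
proof of Pinsker's inequality, yields $f(t)\ge(1+\frac{3t}{t+2})(t-1)^2$. As
$\frac{3t}{t+2}\ge\frac35$ for $t\ge\frac12$, Eq.~(\ref{eq:I1}) follows. The
last assertion of the lemma follows from $Q\le4K^2$.

The state $\rho'=\sigma^{1/2}T^2\sigma^{1/2}$ has the same spectrum as $\rho$.
Hence
\[
\Delta=S(\rho'\|\sigma)+\Tr(\rho'-\rho)\ln\sigma
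\ge\sum_{a,b}p_a|T_{ab}|^2\ln(p_a/p_b).
\]
Symmetrizing in $a$ and $b$ gives Eq.~(\ref{eq:I2}).
\end{proof}

We treat both cases of the theorem together. Fix $d\ge2$ and put $L=\ln d$. Write
$\rho^A=\sum_i\lambda_i|i\rangle\langle i|$ with $\lambda_1\ge\lambda_2\ge\dots$,
and define
\begin{equation}
R=\sum_{i>d}|i\rangle\langle i|,\qquad q=\sum_{i>d}\lambda_i,\qquad
\Lambda=\sum_{i>d}\ln(q/\lambda_i)\,|i\rangle\langle i|.
\end{equation}
All three vanish if $\dim A\le d$. For a positive operator $X$ on $AE$, let
\begin{equation}
\mathcal F(X)=E_F(X)-\Tr X(\Lambda\otimes1).
\end{equation}
This function is continuous, convex, homogeneous and subadditive. We write
$\mathcal F(\psi)$ for $\mathcal F(\psi\psi^\dagger)$. Call a vector $\pi$
\emph{simple} if $\pi=x\otimes y$ with $Rx=0$, or if $R\pi=\pi$.

\begin{lemma}\label{lem:pure}
For every vector $\psi$, every simple vector $\pi$ and every $\ell\ge0$,
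\begin{equation}
\mathcal F(\psi)\le\ell\|\psi-\pi\|^2+\ln(1+de^{-\ell})\|\psi\|^2.\label{eq:P1}
\end{equation}
In particular, for $0<\theta\le1$,
\begin{equation}
\mathcal F(\psi)\le\big[\ln(d/\theta)+2\big]\|\psi-\pi\|^2+2\theta\|\pi\|^2.
\label{eq:P2}
\end{equation}
\end{lemma}

\begin{proof}
In the first case we may take $x$ to be a unit vector, and we let
$P=xx^\dagger$. In the second case let $P=R$. Then $P$ commutes with $\Lambda$,
and $H=\Lambda+\ell(1-P)$ satisfies $\Tr e^{-H}\le1+de^{-\ell}$. Apply
$S(\omega)\le\Tr\omega H+\ln\Tr e^{-H}$ to the normalized marginal of $\psi$ on
$A$, and use $\|(1-P)\psi\|\le\|\psi-\pi\|$. This proves Eq.~(\ref{eq:P1}). For
Eq.~(\ref{eq:P2}), take $\ell=\ln(d/\theta)$ and use
$\|\psi\|^2\le2\|\pi\|^2+2\|\psi-\pi\|^2$.
\end{proof}

For $k\in\mathbb Z$, let $\Pi_k$ be the spectral projector of $\rho^E$ for
$(e^{-k-1},e^{-k}]$. It may be zero. A \emph{block} is a pair $\beta=(i,k)$, and
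we put
\begin{equation}
P_\beta=|i\rangle\langle i|\otimes\Pi_k,\qquad s_\beta=\lambda_ie^{-k},\qquad
\text{so that}\quad e^{-1}s_\beta P_\beta\le\sigma P_\beta\le s_\beta P_\beta.
\end{equation}
It is a \emph{head} block if $i\le d$, and a \emph{tail} block otherwise. Every
vector in the range of $P_\beta$ is simple. Let $\mathcal I$ be the compact
convex set of operators $\xi$ that commute with all the $P_\beta$ and satisfy
$0\le\xi\le\sigma$.

\begin{lemma}\label{lem:noise}
Suppose that $2\le d\le\dim A$. For every $\xi\in\mathcal I$ there is
$N\in\mathcal I$ such that
\begin{equation}
\mathcal F\big(T(\xi+N)T\big)\le\Gamma:=\big(2L+14\sqrt L+1250\big)\Delta+3q.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a decomposition of $\xi$.}
In each block $\beta$, choose an orthonormal eigenbasis $\{u\}$ of
$P_\beta\xi^{1/2}K^2\xi^{1/2}P_\beta$. Write $\beta(u)$ for the block of $u$, and
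put
\[
\phi_u=\xi^{1/2}u,\qquad v_u=K\phi_u,\qquad\epsilon_u=\|v_u\|^2/s_{\beta(u)}.
\]
Each $\phi_u$ is simple, $\|\phi_u\|^2\le s_{\beta(u)}$, and $T\phi_u=\phi_u+v_u$.
Also $\sum_u\phi_u\phi_u^\dagger=\xi$, so $\sum_u\|v_u\|^2\le\Tr\sigma K^2$. The
vectors $v_u$ belonging to one block are mutually orthogonal. Therefore
\begin{equation}
\sum_{u\in\beta,\ \epsilon_u\le\theta}v_uv_u^\dagger\le\theta s_\beta\,1
\qquad(\theta>0).\label{eq:orth}
\end{equation}

Put $\nu_{\beta\gamma}=\ln(s_\gamma/s_\beta)$. For real $n\ge3$, call $\gamma$
\emph{$n$-near} $\beta$ if $-n\le\nu_{\beta\gamma}<n$. Let $G_{\beta,n}$ be the
sum of $P_\gamma$ over these blocks. We need one estimate for the distant blocks
and one for the near blocks.

First, for any choice of numbers $n_u\ge3$,
\begin{equation}
\sum_un_u\big\|(1-G_{\beta(u),n_u})v_u\big\|^2\le2\Delta.\label{eq:far}
\end{equation}
To see this, take an eigenbasis of $\sigma$ adapted to the blocks. Since
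$\xi P_\beta\le\sigma P_\beta$, the left side is at most
\[
\sum_{|\nu_{\beta\gamma}|\ge3}\ \sum_{a\in\beta,\,b\in\gamma}
|\nu_{\beta\gamma}|\,p_a|K_{ab}|^2
=\sum_{|\nu_{\beta\gamma}|\ge3}\ \sum_{a\in\beta,\,b\in\gamma}
|\nu_{\beta\gamma}|\,\frac{p_a+p_b}2|K_{ab}|^2.
\]
In each term, $|\ln(p_a/p_b)|\ge|\nu_{\beta\gamma}|-1\ge\frac23|\nu_{\beta\gamma}|\ge2$.
Hence $|p_a-p_b|\ge(p_a+p_b)\tanh1\ge\frac34(p_a+p_b)$. Each term is thus at most
$|K_{ab}|^2(p_a-p_b)\ln(p_a/p_b)$, and Eq.~(\ref{eq:I2}) gives Eq.~(\ref{eq:far}).

Second, if $\gamma$ is $n$-near $\beta$, then $s_\beta\le e^ns_\gamma$. Summing a
geometric series in $k$ for each $i\le d$, we get
\begin{equation}
\sum_{\beta\ {\rm head}}s_\beta G_{\beta,n}
\le\frac{de^n}{1-e^{-1}}\sum_\gamma s_\gamma P_\gamma\le5de^n\sigma.\label{eq:count}
\end{equation}
Together with Eq.~(\ref{eq:orth}), this shows that every projector $Y$ satisfies
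\begin{equation}
\sum_{u\ {\rm head},\ \epsilon_u\le\theta}\|YG_{\beta(u),n}v_u\|^2
\le\theta\sum_{\beta\ {\rm head}}s_\beta\Tr YG_{\beta,n}
\le5\theta de^n\Tr\sigma Y.\label{eq:near}
\end{equation}

\emph{Step 2: the vectors that need no noise.}
Define
\[
w=3+\sqrt L,\qquad\theta_*=e^{-2w}/d,\qquad
\theta_n=e^{-4n}/d^2,\qquad n_0=8+\lceil L/20\rceil,
\]
and put $\ell_1=\ln(d/\theta_*)=2L+2w$ and $\ell_2=\ln(d/\theta_{n_0})=3L+4n_0$.
Then
\begin{equation}
0<\ell_2-\ell_1\le\tfrac65L+30.\label{eq:ells}
\end{equation}
Apply Eq.~(\ref{eq:P2}) with $\pi=\phi_u$, and with $\theta=1$, $\theta_*$ and
$\theta_{n_0}$ in turn. We obtain
\begin{equation}
\mathcal F(T\phi_u)\le
\begin{cases}
(L+2)\|v_u\|^2+2\|\phi_u\|^2,&u\text{ tail},\\
(\ell_1+4)\|v_u\|^2,&u\text{ head},\ \epsilon_u>\theta_*,\\
(\ell_2+4)\|v_u\|^2,&u\text{ head},\ \theta_{n_0}<\epsilon_u\le\theta_*.
\end{cases}\label{eq:easy}
\end{equation}
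The tail vectors have $\sum\|\phi_u\|^2\le q$. A head vector with $\epsilon_u=0$
has $\mathcal F(T\phi_u)=0$.

Let $\mathcal U$ be the set of $u$ in the last line of Eq.~(\ref{eq:easy}).
Split $v_u$ with the projector $G_{\beta(u),w}$. Equation~(\ref{eq:near}) with
$Y=Q$, and Eq.~(\ref{eq:far}) with $n_u=w$, give
\[
\sum_{u\in\mathcal U}\|Qv_u\|^2\le10e^{-w}\Tr\sigma Q+\frac{4\Delta}w
\le\Big(40e^{-w}+\frac4w\Big)\Delta\le\frac{10\Delta}w.
\]
Moreover, $\sum_u\|(1-Q)v_u\|^2\le\Tr\sigma K^2(1-Q)$. By Eq.~(\ref{eq:ells}),
\begin{equation}
(\ell_2-\ell_1)\sum_{u\in\mathcal U}\|v_u\|^2
\le\tfrac65L\Tr\sigma K^2(1-Q)+\big(12\sqrt L+30\big)\Delta.\label{eq:middle}
\end{equation}

\emph{Step 3: the noise.}
Each remaining $u$ is a head vector with $\theta_{n+1}<\epsilon_u\le\theta_n$ for
a unique integer $n=n_u\ge n_0$. Denote this class by $\mathcal U_n$. Fix
$u\in\mathcal U_n$ in the block $\beta=(i,k)$, and drop the index $u$. Write
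\[
\phi=|i\rangle\otimes g,\qquad v=a+b,\qquad a=(1-R)G_{\beta,n}v.
\]
Exactly $m=2nd$ head blocks $\gamma=(j,l)$ are $n$-near $\beta$, namely $2n$ for
each $j\le d$. Write $P_\gamma v=|j\rangle\otimes f_\gamma$. Note that
\begin{equation}
m^2\|f_\gamma\|^2\le m^2\theta_ns_\beta\le s_\beta.\label{eq:f}
\end{equation}
Put $r_{ij}=e^{-n}\lambda_j/\lambda_i$. Let $t_{ij}>0$ be such that $t_{ij}^2$ is
the point of $[\theta_n^2,\theta_n^{-2}]$ closest to $r_{ij}$.

Choose $\gamma$ uniformly among the $m$ blocks. Independently, choose a uniform
fourth root of unity $\zeta$, and set $z=t_{ij}\zeta$. The random vector
\begin{equation}
\pi=\big(|i\rangle+z|j\rangle\big)\otimes\big(g+mz^{-1}f_\gamma\big)
=\phi+a+x_0+x_1+x_2
\end{equation}
is simple. Here
\[
x_0=mP_\gamma v-a,\qquad x_1=z|j\rangle\otimes g,\qquad
x_2=mz^{-1}|i\rangle\otimes f_\gamma.
\]
We \emph{keep} $x_0$ always, $x_1$ when $t_{ij}^2\le r_{ij}$, and $x_2$ when
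$t_{ij}^2\ge r_{ij}$. Let $y$ be the sum of the kept terms. At most one term is
not kept. Call it $y'$, with $y'=0$ if there is none. If $y'=x_1$ then
$t_{ij}=\theta_n$, and if $y'=x_2$ then $t_{ij}=\theta_n^{-1}$. Hence
Eq.~(\ref{eq:f}) gives
\begin{equation}
\|y'\|^2\le\theta_n^2s_\beta,\qquad
\|\pi\|^2\le(1+t_{ij})^2(1+t_{ij}^{-1})^2s_\beta\le16\theta_n^{-2}s_\beta.
\label{eq:sizes}
\end{equation}

In the decomposition of $\xi$, we replace $\phi\phi^\dagger$ by
$\Ex(\phi+y)(\phi+y)^\dagger+aa^\dagger$. We have $\Ex y=0$, and the average over
$\zeta$ removes all cross terms between $x_0$, $x_1$ and $x_2$. The replacement
therefore adds the operator
\begin{equation}
N_u=\Ex yy^\dagger+aa^\dagger
=m\sum_\gamma P_\gamma vv^\dagger P_\gamma+\Ex'x_1x_1^\dagger+\Ex'x_2x_2^\dagger,
\label{eq:Nu}
\end{equation}
where $\Ex'$ counts a term only when it is kept. The vector $x_1$ lies in the
block $(j,k)$, and $x_2$ lies in the block $(i,l)$. So $N_u$ is positive and
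commutes with all the block projectors.

\emph{Step 4: the size of the noise.}
We sum each of the three terms of Eq.~(\ref{eq:Nu}) over $u\in\mathcal U_n$. By
Eqs.~(\ref{eq:orth}) and~(\ref{eq:count}), the first sum is at most
\[
m\theta_n\sum_{\beta\ {\rm head}}s_\beta G_{\beta,n}\le10ne^{-3n}\sigma.
\]

In the second term, $j$ is uniform on $\{1,\dots,d\}$, and a kept term has
$t_{ij}^2\lambda_i\le e^{-n}\lambda_j$. The vectors with a given $i$ satisfy
$\sum gg^\dagger\le\lambda_i\rho^E$. The second sum is thus at most
\[
\frac1d\sum_{i,j\le d}e^{-n}\lambda_j|j\rangle\langle j|\otimes\rho^E\le e^{-n}\sigma.
\]

For the third term, fix $\beta=(i,k)$ and $\gamma=(j,l)$.
Equation~(\ref{eq:orth}) gives
\[
\sum_{u\in\beta\cap\mathcal U_n}f_\gamma f_\gamma^\dagger
\le\theta_ns_\beta\Pi_l\le\theta_ne^n\lambda_je^{-l}\Pi_l.
\]
A kept term has $t_{ij}^{-2}\le e^n\lambda_i/\lambda_j$. So the pair
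$(\beta,\gamma)$ contributes at most $m\theta_ne^{2n}s_{(i,l)}P_{(i,l)}$. Each
$(i,l)$ arises from $m$ choices of $(j,k)$. The third sum is therefore at most
$m^2\theta_ne^{2n+1}\sigma=4en^2e^{-2n}\sigma$.

Since $n\ge8$, the three bounds add up to
\begin{equation}
\sum_{u\in\mathcal U_n}N_u\le2e^{-n}\sigma.\label{eq:Nn}
\end{equation}
It follows that $N=\sum_{n\ge n_0}\sum_{u\in\mathcal U_n}N_u$ belongs to
$\mathcal I$.

\emph{Step 5: the cost of the new vectors.}
For $u\in\mathcal U_n$, the construction gives
\[
T(\phi+y)-\pi=b+Ky-y'.
\]
The near part $a$ of the error has cancelled. Apply Eq.~(\ref{eq:P2}) with
$\theta=\theta_n^4$. Because $L\le20n$, we have
$\ln(d/\theta_n^4)+2=9L+16n+2\le200n$. With Eq.~(\ref{eq:sizes}), this gives
\begin{align*}
\mathcal F\big(T(\phi+y)\big)
&\le600n\big(\|b\|^2+\|Ky\|^2\big)+(600n+32)\theta_n^2s_\beta\\
&\le600n\big(\|b\|^2+\|Ky\|^2\big)+\|v\|^2.
\end{align*}
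The last step uses $\theta_ns_\beta\le e^4\|v\|^2$ and $n\ge8$.
Equation~(\ref{eq:P1}) with $\ell=0$ gives
\[
\mathcal F(Ta)\le2\ln(d+1)\big(\|a\|^2+\|Ka\|^2\big)
\le(2L+1)\|v\|^2+600n\|Ka\|^2.
\]
So the vectors that replace $\phi_u$ cost at most
\begin{equation}
(2L+2)\|v_u\|^2+600n_u\big(\|b_u\|^2+\Tr N_uK^2\big).\label{eq:cost}
\end{equation}

We have $\|b_u\|^2=\|(1-G_{\beta,n})v_u\|^2+\|RG_{\beta,n}v_u\|^2$. Use
Eq.~(\ref{eq:far}) for the first part, Eq.~(\ref{eq:near}) with $Y=R$ for the
second, and Eq.~(\ref{eq:Nn}) for $N_u$. The second terms of
Eq.~(\ref{eq:cost}) then sum to at most
\begin{equation}
600\Big(2\Delta+q\sum_{n\ge8}5ne^{-3n}+\Delta\sum_{n\ge8}2ne^{-n}\Big)
\le1210\Delta+q.\label{eq:small}
\end{equation}

Finally, use the subadditivity of $\mathcal F$ to combine
Eqs.~(\ref{eq:easy}), (\ref{eq:middle}), (\ref{eq:cost}) and~(\ref{eq:small}):
\begin{align*}
\mathcal F\big(T(\xi+N)T\big)
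&\le(\ell_1+4)\Tr\sigma K^2+\tfrac65L\Tr\sigma K^2(1-Q)
+\big(12\sqrt L+1240\big)\Delta+3q\\
&\le2L\Big[\Tr\sigma K^2+\tfrac35\Tr\sigma K^2(1-Q)\Big]
+\big(14\sqrt L+1250\big)\Delta+3q.
\end{align*}
By Eq.~(\ref{eq:I1}), the square bracket is at most $\Delta$.
\end{proof}

It remains to remove the noise. We use the separation argument behind
R{\aa}dstr\"om's cancellation law for convex sets~\cite{Radstrom}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $2\le d\le\dim A$. The set
\[
\mathcal C=\{X\ge0:\mathcal F(TXT)\le\Gamma\}
\]
is closed and convex. If $\sigma\notin\mathcal C$, some real linear functional
$\varphi$ satisfies $\varphi(X)<\varphi(\sigma)$ for all $X\in\mathcal C$. Let
$N_0$ minimize $\varphi$ on $\mathcal I$. Then $\xi=\sigma-N_0$ lies in
$\mathcal I$, and Lemma~\ref{lem:noise} supplies $N\in\mathcal I$ with
$\xi+N\in\mathcal C$. But
\[
\varphi(\xi+N)=\varphi(\sigma)+\varphi(N)-\varphi(N_0)\ge\varphi(\sigma),
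\]
a contradiction. Hence $\sigma\in\mathcal C$, which means that
\begin{equation}
E_F(A:E)\le\big(2L+14\sqrt L+1250\big)\Delta+3q+\Tr\rho^A\Lambda.\label{eq:general}
\end{equation}

For (i), we may assume by symmetry that $\rho^A$ has rank at most $d$. Rank one
is trivial. Otherwise, apply Eq.~(\ref{eq:general}) with $d$ replaced by this
rank, so that $q=0$ and $\Lambda=0$.

For (ii), we may assume by (i) that $\dim A>d$. The operator $T$ has rank at most
$d$, and $K=-1$ on its kernel. The $d$ largest eigenvalues of $\sigma$ involve at
most $d$ of the $\lambda_i$, so their sum is at most $1-q$. Therefore
$q\le\Tr\sigma K^2\le\Delta$. Next, the state $\rho_*=R\rho R/q$ has rank at most
$d$. Measuring $\{R,1-R\}$ on $A$ and using the chain rule, we get
\[
\Delta\ge q\,I(A:E)_{\rho_*}\ge q\big[S(\rho_*^A)-L\big]=\Tr\rho^A\Lambda-qL.
\]
Thus $3q+\Tr\rho^A\Lambda\le(L+4)\Delta$, and Eq.~(\ref{eq:general}) gives (ii).

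Equation~(\ref{eq:discord}) follows from Eq.~(\ref{eq:KW}) and $E_F\ge0$.
\end{proof}

We have not tried to optimize the numerical constants.

The entanglement cost of a state is at most $E_F$, with equality for qubit-qudit
states~\cite{AF}, so Eq.~(\ref{eq:main}) bounds that cost as well. Likewise, the
entanglement cost of a channel is at most the largest $E_F$ that one use can
create between the output and a reference~\cite{BBCW}. The largest mutual
information that one use can create is the entanglement-assisted classical
capacity~\cite{BSST}. If the input or the output has dimension $d$, the cost of
the channel is therefore at most $2\ln d+C\sqrt{\ln d}$ times that capacity.

The theorem also applies to the c-squashed entanglement $E^c_{sq}$, the mixed
convex roof of $\frac12I$~\cite{Yang}. Since $E_F$ is convex,
\begin{equation}
E_F/(2\kappa)\le E^c_{sq}\le E_F,
\end{equation}
with $\kappa$ as in (i). No such comparison holds for the squashed entanglement
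$E_{sq}$~\cite{CW}. Consider the $(n+1)$-qubit state
$(|1\rangle|0\cdots0\rangle+|0\rangle|W_n\rangle)/\sqrt2$, where $|W_n\rangle$ is
the uniform superposition of single excitations. Its first two qubits have
concurrence $n^{-1/2}$, so $E_F\ge\ln(4n)/(4n)$~\cite{Wootters}. Monogamy gives
$E_{sq}\le(\ln2)/n$~\cite{KW}. In particular, $E^c_{sq}/E_{sq}$ is unbounded on
two-qubit states.

\subsection{Optimality of the bound}

Let $\Phi_d(\delta)$ be the supremum of $E_F(A:E)$ over the states with
$\dim A=d$ and $I(A:E)\le\delta$. Let $D_d$ be the supremum of $D(A|B)$ over the
states with $\dim A=d$. In both definitions the other dimension is unrestricted.

\begin{theorem}\label{thm:opt}
As $d\to\infty$, uniformly in $\delta>0$,
\begin{equation}
\Phi_d(\delta)=\big(1+o(1)\big)\,x\ln\frac d{\max\{x,1/d\}},
\qquad x=1-e^{-\delta}.\label{eq:curve}
\end{equation}
In particular, the smallest admissible $\kappa$ in Theorem~\ref{thm:main}(i) is
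$(2+o(1))\ln d$. Moreover,
\begin{equation}
D_d=2\ln d-\ln\ln d-1+o(1).\label{eq:Dmax}
\end{equation}
\end{theorem}

The lower bounds rest on the following result, written here in terms of the
relative codimension $x$.

\begin{lemma}[Belinschi, Collins and Nechita~\cite{BCN}]\label{lem:BCN}
Fix $d\ge2$ and $1/d<x<1$. Let $V_n$ be a Haar-random subspace of
$\mathbb C^d\otimes\mathbb C^n$ of dimension $\lceil(1-x)dn\rceil$. As
$n\to\infty$, the least entanglement entropy of a unit vector in $V_n$ converges
almost surely to
\begin{equation}
h(y)+y\ln(d-1),\qquad y=\Big(\sqrt{x(1-1/d)}-\sqrt{(1-x)/d}\Big)^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We begin with the fidelity bound mentioned in the Introduction, which is a
variant of the continuity argument of Ref.~\cite{Nielsen}. Take a product
eigenbasis $\{u\}$ of $\sigma$. Put $\psi_u=\sqrt{p_u}\,Tu$ and
$\pi_u=\sqrt{p_u}\,T_{uu}u$. By Eq.~(\ref{eq:I3}),
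\[
\sum_u\|\psi_u-\pi_u\|^2=1-\sum_up_uT_{uu}^2\le1-(\Tr\sigma T)^2\le1-e^{-\Delta}.
\]
Summing Eq.~(\ref{eq:P1}) gives, for every $\ell>0$,
\begin{equation}
E_F(A:E)\le\ell(1-e^{-\Delta})+\ln(1+de^{-\ell}).\label{eq:fid}
\end{equation}
The choice $\ell=\ln(d/x)$ yields $\Phi_d(\delta)\le x\ln(d/x)+x$. This is the
upper bound in Eq.~(\ref{eq:curve}) for $x\ge1/d$. For $x<1/d$ we have
$\delta\le x/(1-1/d)$, and the upper bound follows from Theorem~\ref{thm:main}.

For the lower bound, let $\rho$ be the normalized projector onto $V_n$. It
satisfies $I(A:E)\le\ln(dn/\dim V_n)\le\delta$. Every vector in a decomposition
of $\rho$ lies in $V_n$. If $x\ge x_0:=L^2/d$, then $x(1-O(1/L))\le y\le x$, and
Lemma~\ref{lem:BCN} gives
\[
\Phi_d(\delta)\ge y\ln\frac{d-1}y\ge\big(1-O(1/L)\big)\,x\ln\frac dx.
\]

Now let $x<x_0$, and put $\delta_0=-\ln(1-x_0)$ and $p=\delta/\delta_0$. Given any
state $\rho$, add an orthogonal level $|{\perp}\rangle$ to $E$ and form
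\[
p\rho+(1-p)\rho^A\otimes|{\perp}\rangle\langle{\perp}|.
\]
The two parts can be distinguished on $E$ and have the same marginal on $A$, so
both $E_F$ and $I$ are multiplied by $p$. Hence
\[
\Phi_d(\delta)\ge\frac\delta{\delta_0}\Phi_d(\delta_0)\ge\big(2L-O(\ln L)\big)\delta.
\]
Since $x\ln(d/\max\{x,1/d\})\le2L\delta$, this proves Eq.~(\ref{eq:curve}).

For the discord, combine Eqs.~(\ref{eq:KW}) and~(\ref{eq:fid}) with
$\ell e^{-\Delta}+\Delta\ge1+\ln\ell$. The result is
\[
D(A|B)\le L+\ln(e^\ell+d)-1-\ln\ell.
\]
Taking $\ell=L-\ln L$ gives the upper bound in Eq.~(\ref{eq:Dmax}). Conversely,
take $x=1-1/L$, and let $B$ purify the normalized projector onto $V_n$. Then
\[
D(A|B)=E_F(A:E)+S(AE)-S(E)\ge E_F(A:E)+L-\ln L.
\]
Here $y=1-1/L-O(d^{-1/2})$. Letting $n\to\infty$ gives
$D_d\ge y\ln(d-1)+L-\ln L=2L-\ln L-1-o(1)$.
\end{proof}

As an explicit example, let $\rho^{AE}$ be the $d\times d$ Werner state in which
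the swap operator has expectation $-f$, with $0<f\le1$. This is the family used
by Li and Luo~\cite{LL07,LL11}. Its entanglement of formation~\cite{VW} and
mutual information are
\begin{equation}
E_F=h\Big(\frac{1-\sqrt{1-f^2}}2\Big),\qquad
I=\frac{1+f}2\ln\frac{1+f}{1-1/d}+\frac{1-f}2\ln\frac{1-f}{1+1/d}.
\end{equation}
At $f=1/d$ we have $E_F\ge\ln(2d)/(2d^2)$ and $I\le4/(d^2-1)$. The rank is $d^2$,
so the logarithmic order in Theorem~\ref{thm:main}(ii) is also optimal.

For $d=6$, the difference $E_F-I$ is positive at $f=\frac12$ and negative at
$f=1$. Some intermediate state therefore has $D(A|B)=S(A)$ with $\Delta>0$. So the
sufficient condition of Ref.~\cite{Xi} is not necessary in general.

\subsection{States with a qubit subsystem}

For a measured qubit, Eq.~(\ref{eq:main}) holds with $\kappa=1$.

\begin{theorem}\label{thm:qubit}
Suppose that (a) $\rho^B$ has rank at most two, or that (b) $A$ is a qubit and
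$\rho^B$ is proportional to a projector. Then
\begin{equation}
D(A|B)\le S(A),
\end{equation}
with equality if and only if $S(B)-S(A)=S(AB)$.
\end{theorem}

The proof combines known results on local distinguishability~\cite{Walgate,YDY}
with the argument behind the bound on locally accessible
information~\cite{BHSS}.

\begin{proof}
Restrict $A$ and $E$ to the supports of their marginals. We claim that there are
a spectral decomposition $\rho^{AE}=\sum_jp_j\psi_j\psi_j^\dagger$ and an
orthonormal basis $\{|k\rangle\}$ of $A$ such that
\begin{equation}
\psi_j=\sum_k|k\rangle\otimes\eta_{jk},\qquad
\langle\eta_{jk}|\eta_{j'k}\rangle=0\quad(j\ne j').\label{eq:locc}
\end{equation}
In case (a) there are at most two eigenvectors. If there are two, the matrix
$\Tr_E\psi_2\psi_1^\dagger$ is traceless, so its diagonal vanishes in some
orthonormal basis~\cite{Walgate}. In case (b), $\rho^{AE}$ is proportional to a
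projector. Fix a basis of $A$, and let the $\psi_j$ diagonalize the compression
of $|0\rangle\langle0|\otimes1$ to the support of $\rho^{AE}$~\cite{YDY}. In both
cases Eq.~(\ref{eq:locc}) holds.

Let the random variables $X,Y$ have the joint distribution
$p(j,k)=p_j\|\eta_{jk}\|^2$. Let $\rho_k^E$ be the state of $E$ after the outcome
$k$ on $A$. By Eq.~(\ref{eq:locc}), its nonzero eigenvalues are the nonzero
$p(j|k)$. Hence
\[
\chi:=S(E)-\sum_kp(k)S(\rho_k^E)=S(E)-H(X|Y)\ge0.
\]
The Holevo bound gives
\[
I(X:Y)\le S(A)-\sum_jp_jS(\Tr_E\psi_j\psi_j^\dagger)\le S(A)-E_F(A:E).
\]
Since $S(AE)=H(X)$, we obtain
\begin{equation}
I(A:E)=S(A)-I(X:Y)+\chi\ge E_F(A:E)+\chi.
\end{equation}
By Eq.~(\ref{eq:KW}), this proves the inequality.

If $\Delta=0$, then $\rho^{AE}$ is a product state and equality holds. Conversely,
suppose that $E_F(A:E)=I(A:E)$. Then $\chi=0$, so $\rho_k^E=\rho^E$ for every $k$.
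In case (a), this shows that $\rho^E$ has rank at most two, and the same argument
with $A$ and $E$ exchanged applies to $\rho^A$. Thus $\dim A\le2$ in both cases,
and we may assume $\dim A=2$.

Both diagonal blocks of $\rho^{AE}$ are proportional to $\rho^E$. Invertible local
operators therefore bring it to the form
\[
\begin{pmatrix}1&Z\\Z^\dagger&1\end{pmatrix},\qquad\|Z\|\le1.
\]
Such a matrix is separable~\cite{GB}. Indeed, $Z$ is an average of two unitaries,
and for a unitary $Z=\sum_re^{i\vartheta_r}g_rg_r^\dagger$ the matrix is the sum
of the outer products of $(|0\rangle+e^{-i\vartheta_r}|1\rangle)\otimes g_r$. It
follows that $\Delta=E_F(A:E)=0$.
\end{proof}

Together with $D(A|B)\le S(B)$~\cite{Xi}, this gives
$D(A|B)\le\min\{S(A),S(B)\}$ whenever the measured subsystem is a qubit, and in
particular for every two-qubit state.

\section{Conclusion}\label{sec:conclusion}

We have shown that the entanglement of formation is at most a multiple of the
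mutual information. The optimal multiple is $(2+o(1))\ln d$ in terms of the
smaller local dimension, and it is of logarithmic order in terms of the rank.
Through the Koashi-Winter relation, the discord therefore differs from the
entropy of the unmeasured subsystem by at most a logarithmic factor times the
Araki-Lieb defect. For large $d$ the discord can approach $2\ln d-\ln\ln d-1$.
For a measured qubit the conjecture of Luo, Fu and Li holds, and $D(A|B)=S(A)$
exactly when the defect vanishes.

We have not decided whether $D(A|B)\le S(A)$ holds for an unmeasured qubit and an
arbitrary marginal on $B$. The constants in Theorem~\ref{thm:main} are too large
for that purpose, and Theorem~\ref{thm:qubit} covers only marginals that are flat
or have rank at most two.

\end{document}
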